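# Zeroth-Order Negative Curvature Finding with Few Random Bits: A Tight Trade-off between Noise and Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding negative curvature of magnitude $\delta$ for a $\rho$-Hessian Lipschitz function on $\mathbb R^d$ from polynomially many function values with bounded adversarial errors. Gaussian smoothing tolerates errors of order $\delta^3/(\rho^2d)$, which is known to be optimal, but it spends $d$ random numbers on each query. Coordinate-wise differences spend none and tolerate much less. We determine the whole trade-off between these extremes. Up to logarithmic factors, the largest error that can be tolerated with $b$ random bits is

$$\frac{\delta^3}{\rho^2}\min\Big\{\frac{b^{13/8}}{d^{9/4}},\ \frac{b^{5/4}}{d^{2}},\ \frac1d\Big\}.$$

In particular, $\tilde\Theta(d^{4/5})$ random bits are necessary and sufficient for the optimal tolerance. The same formula holds if randomness is free but each query may perturb only $b$ coordinates. We apply the result to finding second-order stationary points, and obtain the corresponding trade-offs for gradient estimation and for inexact gradient oracles.

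## 1 Introduction

A small gradient does not distinguish a local minimum from a saddle point. For the nonconvex problem

$$\min_{x\in\mathbb R^d} f(x),$$

one therefore looks for an $(\epsilon,\delta)$-approximate second-order stationary point (SOSP), where $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\delta\mathbf I$. The extra work is done by negative curvature finding (NCF), which either exhibits a direction of negative curvature or reports that the Hessian is almost positive semidefinite. NCF can be carried out with gradients [1, 17]. Zhang, Xiong and Gu [18] showed that $\tilde O(d\sqrt{\ell/\delta})$ exact function values also suffice when $f$ is $\ell$-smooth.

That paper compares two kinds of zeroth-order (ZO) estimator. The coordinate-wise estimator is deterministic and moves one coordinate at a time. The random estimator moves all coordinates at once. The NCF routines of [18] combine coordinate-wise differences with one Gaussian starting vector. Their error bound carries a factor $\sqrt d$, which is absorbed by taking a very small difference step.

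Small steps are no longer available when each function value has an error $\nu$, and then the two kinds of estimator behave differently. Jin, Liu, Ge and Jordan [10] proved, for $\delta=\sqrt{\rho\epsilon}$, that Gaussian smoothing finds an SOSP when $\nu=O(\delta^3/(\rho^2d))$. They also proved that no polynomial-query algorithm does better, up to logarithms. The usual coordinate-wise Hessian with step $h$ has truncation error $O(d\rho h)$ [6]. Adding the effect $O(d\nu/h^2)$ of the noise gives a guarantee only for $\nu=O(\delta^3/(\rho^2d^3))$.

Recent work treats noisy difference schemes and admissible noise levels [2, 12], and the query cost of determinism [7, 13]. To our knowledge, the literature does not say how much randomness robustness requires. This leads to the question: *How many random bits, and how many simultaneously perturbed coordinates, does ZO negative curvature finding need at a given noise level?*

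**Table 1.** Errors tolerated with polynomially many queries, in units of $\delta^3/\rho^2$ and up to logarithms.

| Method | Randomness | Tolerated error | Matching lower bound |
|---|---|---|---|
| ZO-NCF-Deterministic [18] | $d$ Gaussians | exact values assumed | |
| Coordinate-wise Hessian [6], with noise added | none | $d^{-3}$ | no |
| ZPSGD [10] | $d$ Gaussians per query | $d^{-1}$ | yes |
| **Theorems 1 and 2** | $b$ bits, $1\le b\le d^{2/3}$ | $b^{13/8}d^{-9/4}$ | yes |
| **Theorems 1 and 2** | $b$ bits, $d^{2/3}\le b\le d^{4/5}$ | $b^{5/4}d^{-2}$ | yes |
| **Theorems 1 and 2** | $b$ bits, $b\ge d^{4/5}$ | $d^{-1}$ | yes |

**Contributions.**

- We give an NCF algorithm based on sparse perturbations with two step sizes. It reaches the tolerance of Gaussian smoothing with $O(d^{4/5}\log d)$ random bits in total, and attains the curve in Table 1 with fewer.
- We prove that the entire curve is optimal, up to logarithms, among adaptive polynomial-query algorithms. The main tool is a smooth multiscale approximation of a random linear function on an arbitrary, possibly exponentially large, finite set.
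- We extend the result to finding SOSPs. We also show that the critical number of bits is $\tilde\Theta(d^{1/2})$ for gradient estimation and $\tilde\Theta(d^{2/3})$ for NCF from inexact gradients.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norm of a matrix or tensor, and $\|\cdot\|_\infty$ is its supremum over $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge2$ and

$$\vartheta(b):=\min\{b^{13/8}d^{-9/4},\ b^{5/4}d^{-2},\ d^{-1}\}.$$

The minimizing term changes at $b=d^{2/3}$ and at $b=d^{4/5}$.

**Assumption 1.** The function $f$ is twice differentiable, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz. A query at $x$ returns $F(x)$, where $F$ is a fixed Borel function with $|F-f|\le\nu$ everywhere.

**Definition 1.** A correct answer to NCF at $x_0$ is a unit vector $v$ with $v^\top\nabla^2f(x_0)v\le-\delta/2$. If $\nabla^2f(x_0)\succeq-\delta\mathbf I$, the answer $\bot$ is also correct.

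**Definition 2.** An algorithm *uses $b$ random bits* if its queries and output are determined by the previous answers and a uniform seed in $\{0,1\}^b$. An algorithm, with any amount of randomness, is *$b$-sparse* if each query differs from $x_0$ in at most $b$ coordinates. Computation between queries is unrestricted.

### 2.1 Sparse ZO Hessian Estimator

Fix an integer $1\le b\le d$. We may assume that $d=mb$ with $m$ a power of two. This is arranged by adding dummy coordinates, which are discarded from the final estimate. It at most doubles $d$.

Split the coordinates into $b$ blocks of size $m$. Let

$$z=\sum_{l=1}^b\gamma_le_{i_l},$$

where $i_l$ is uniform in block $l$, $\gamma_l\sim\mathcal N(0,1)$, and all these variables are independent. Let $z'$ be an independent copy of $z$. For steps $\mu,\mu'>0$, define

$$\mathcal H_F(z,z')=\frac{m^2}{4\mu\mu'}\sum_{s,s'=\pm1}ss'\,F(x_0+s\mu z+s'\mu'z')\;zz'^\top. \tag{1}$$

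This is a sparse Gaussian version of Spall's two-perturbation Hessian estimator [16]. Difference formulas with two radii also appear in [8].

**Lemma 1.** If $f$ is $\rho$-Hessian Lipschitz and $|F-f|\le\nu$, then

$$\|\mathbb E\mathcal H_F-\nabla^2f(x_0)\|\le\rho\Big[(\mu+\mu')\sqrt b+\frac{\sqrt{2d}\,\mu'}{b^{1/4}}+\min\Big\{\frac{\sqrt2\,d\mu}{b^{3/4}},\frac{d\mu^2}{\sqrt b\,\mu'}\Big\}\Big]+\frac{d\nu}{b\mu\mu'}.$$

**Remark 1.** The first and last terms are also present for dense perturbations. The middle terms are the cost of sparsity. The powers $b^{-1/4}$ and $b^{-3/4}$ come from interpolation: the bias that sparsity causes in the gradient is small and has a Lipschitz derivative, so that derivative is small too.

## 3 Zeroth-Order Negative Curvature Finding with Few Random Bits

### 3.1 Upper Bound

Replacing $f$ by $x\mapsto(\rho^2/\delta^3)f(x_0+\delta x/\rho)$ reduces NCF to the case $x_0=0$ and $\delta=\rho=1$. We describe the algorithm in these units. The steps are

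$$(\mu,\mu')=\frac1{100}\cdot\begin{cases}(b^{3/8}d^{-3/4},\ b^{1/4}d^{-1/2}),& b\le d^{2/3},\\ (b^{3/4}d^{-1},\ b^{-1/2}),& d^{2/3}<b\le d^{4/5},\\ (b^{-1/2},\ b^{-1/2}),& b>d^{4/5}.\end{cases} \tag{2}$$

To work with finitely many bits, split $\mathbb R$ into $2^k$ intervals of equal Gaussian measure, where $k=\lceil C\log d\rceil$. Replace each amplitude $\gamma$ by its conditional mean $\bar\gamma$ on its interval. The resulting pair $(\bar z,\bar z')$ is generated by $O(b\log d)$ bits.

**Algorithm 1: ZO-NCF-Sparse**

1. Compute $\mathbf B_{ij}=F(e_i+e_j)-F(e_i)-F(e_j)+F(0)$, and put $\Phi(x)=F(x)-\frac12x^\top\mathbf Bx$.
2. Generate $n$ pairwise independent copies $(\bar z_t,\bar z_t')$ of $(\bar z,\bar z')$.
3. Set $\hat{\mathbf H}=\mathbf B+\frac1n\sum_{t=1}^n\mathcal H_\Phi(\bar z_t,\bar z'_t)$.
4. If the least eigenvalue of $(\hat{\mathbf H}+\hat{\mathbf H}^\top)/2$ is at most $-3/4$, return a corresponding unit eigenvector. Otherwise return $\bot$.

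The first step makes the number of samples independent of $\ell$.

**Lemma 2.** If $\nu\le c\,\vartheta(b)$, then $\bar{\mathbf H}:=\mathbb E\hat{\mathbf H}$ satisfies

$$\|\bar{\mathbf H}-\nabla^2f(0)\|\le1/8,\qquad \mathbb E\|\hat{\mathbf H}-\bar{\mathbf H}\|_{\rm F}^2\le Cd^6/n.$$

**Theorem 1.** Let Assumption 1 hold with $\nu\le c\,\vartheta(b)\,\delta^3/\rho^2$, and let $p\in(0,1)$. Algorithm 1 with $n=\lceil Cd^6/p\rceil$ solves NCF with probability at least $1-p$. It is $2b$-sparse, makes $O(d^6/p)$ queries, and uses $O(b\log d+\log(1/p))$ random bits.

For $b=1$, the pair $(\bar z,\bar z')$ takes polynomially many values. In that case $\bar{\mathbf H}$ can be computed exactly with polynomially many queries and no randomness.

### 3.2 Lower Bound

As in [10], we hide negative curvature in a random direction $u$. At a fixed point of the unit ball, $\langle u,x\rangle^2$ is typically $O(1/d)$, which explains the threshold $1/d$.

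To go lower, we use the fact that an algorithm with few bits can reach only a finite set $X$ when its answers come from a fixed function. We subtract from $\langle u,x\rangle^2$ a function that nearly equals it at most points of $X$, but has a small Hessian everywhere. Since $\log|X|$ may be a power of $d$, the dependence on $\log|X|$ must have the right exponent. The next lemma provides this.

**Lemma 3.** Let $L\ge1$ be an integer and $K\ge L^2$. Let $X$ be a subset of the unit ball with $0\in X$ and $|X|\le e^K$. Draw $u\sim\mathcal N(0,\mathbf I/d)$, and put

$$w_j=2^{-j}K^{-1/4},\qquad \tau=52K^{1/4}\sqrt{L/d}.$$

There are an event $\mathcal G$ of probability at least $0.99$ and smooth functions $\psi_1,\dots,\psi_L$, depending on $u$, with the following properties.

1. On $\mathcal G$, we have $\|\nabla^i\psi_j\|_\infty\le C\sqrt{K/d}\,w_j^{1-i}$ for $0\le i\le3$.
2. Put $s_j=\langle u,\cdot\rangle-\psi_1-\dots-\psi_j$, and call $x\in X$ *typical* if $|s_j(x)|\le\tau w_j$ for all $0\le j\le L$. For each $x\in X$, the probability that $\mathcal G$ holds and $x$ is not typical is at most $2(L+1)e^{-2L}$.

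The proof combines a variant of Lasry–Lions regularization [11] with Gaussian smoothing. The sum over scales follows the patterns of chaining and of Whitney extension. Unlike the extension bounds in [4], the smoothing incurs no loss in the ambient dimension.

From Lemma 3 we build the required correction.

**Lemma 4.** In Lemma 3, suppose that $\log_2d\le L=O(\log d)$ and that $d$ is sufficiently large. If $\mathcal G$ holds and $\|u\|\le2$, there is a smooth function $P$ such that

$$\max_{0\le i\le2}\|\nabla^iP\|_\infty\le CL^2d^{-1/10},\qquad\|\nabla^3P\|_\infty\le C,$$

and $|\langle u,x\rangle^2-P(x)|\le CL^4\vartheta(K)$ at every typical point $x$.

**Theorem 2.** For every $\kappa\ge1$ there are constants $C_\kappa,d_\kappa$ with the following property. Let $d\ge d_\kappa$, $1\le b\le d$, $\ell\ge C\delta$, and

$$\nu\ge C_\kappa\,\vartheta(b)\,\frac{\delta^3}{\rho^2}\log^8d.$$

Consider an algorithm that makes at most $d^\kappa$ queries and either uses $b$ random bits or is $b$-sparse. On some instance satisfying Assumption 1, it solves NCF with probability less than $2/3$.

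**Remark 2.** At the noise level $\nu=c\delta^3/(\rho^2d)$, Theorem 2 forces $b^{5/4}=\Omega(d/\log^8d)$. Together with Theorem 1, this shows that both the number of random bits and the number of coordinates perturbed at once are $\tilde\Theta(d^{4/5})$.

## 4 Applications

### 4.1 Applying Sparse Negative Curvature Finding to ZO-GD

We insert Algorithm 1 into ZO-GD-NCF [18], which alternates coordinate-wise gradient steps with calls to NCF. One seed can serve all calls if each Hessian estimate is rounded to a randomly shifted grid. This device is due to Saks and Zhou [15]; see also [9].

**Theorem 3.** Let Assumption 1 hold, with $\delta=\sqrt{\rho\epsilon}$ and $f(x_0)-\inf f\le\Delta_f$. Put $T=1+\lceil24\rho^2\Delta_f/\delta^3\rceil$.

1. If $\nu\le c\,\vartheta(b)\delta^3/\rho^2$, an $(\epsilon,\delta)$-approximate SOSP can be found with probability at least $0.9$, using $O((b+T)\log(dT))$ random bits and $O(d\ell\Delta_f/\epsilon^2)+\mathrm{poly}(d,T)$ queries.
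2. Let $d,b,\ell,\nu$ be as in Theorem 2, and let $\Delta_f\ge C\delta^3/\rho^2$. Every algorithm with $b$ random bits and at most $d^\kappa$ queries fails to output such a point with probability at least $0.9$ on some instance.

Thus $\vartheta(b)$ is also the threshold for finding SOSPs whenever $T=\tilde O(b)$ and the problem parameters are polynomial in $d$.

### 4.2 Gradient Estimation and First-Order Negative Curvature Finding

Say that a problem has *threshold* $\nu^*(b)$ if two statements hold. First, for $\nu\le c\nu^*(b)$ it is solved with probability at least $2/3$ by a $b$-sparse polynomial-query algorithm with $O(b\log d)$ random bits. Second, the conclusion of Theorem 2 holds for $\nu\ge C_\kappa\nu^*(b)\log^8d$.

**Theorem 4.**

1. For $\ell\ge C\sqrt{\rho\epsilon}$, estimating $\nabla f(x_0)$ within $\epsilon$ under Assumption 1 has threshold $\epsilon^{3/2}\rho^{-1/2}\min\{b^{1/2}d^{-3/4},\,d^{-1/2}\}$.
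2. Suppose that queries instead return a fixed vector field $G$ with $\|G-\nabla f\|_\infty\le\nu$. For $\ell\ge C\delta$, NCF then has threshold $\delta^2\rho^{-1}\min\{b^{3/4}d^{-1},\,d^{-1/2}\}$.

These curves become flat at $b=d^{1/2}$ and $b=d^{2/3}$, respectively.

## 5 Conclusion

We have determined, up to logarithms, the noise tolerance of ZO negative curvature finding for every budget of random bits and every sparsity of the perturbations. The optimal tolerance is first reached at $d^{4/5}$.

We have not optimized the logarithmic factors or the polynomial number of queries. It remains open whether the whole curve can be attained with the $\tilde O(d\sqrt{\ell/\delta})$ queries of [18] when only the number of bits is restricted.

# Appendix

## A Auxiliary Lemmas

**Lemma 5 (Landau's inequality).** If $|\varphi|\le M_0$ on $\mathbb R$ and $\varphi'$ is $M_2$-Lipschitz, then $|\varphi'|\le\sqrt{2M_0M_2}$.

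*Proof.* A central difference gives $|\varphi'|\le M_0/h+M_2h/2$ for every $h>0$. Optimize over $h$. ∎

**Lemma 6.** Let $S=-S$ be closed, let $\varphi:S\to\mathbb R$ be odd and $\lambda$-Lipschitz, and let $g\sim\mathcal N(0,\mathbf I)$. Then $\Pr(g\in S,\ |\varphi(g)|>\lambda t)\le2e^{-t^2/2}$.

*Proof.* Extend $\varphi$ to a $\lambda$-Lipschitz function on $\mathbb R^d$ and take its odd part. This is still a $\lambda$-Lipschitz extension, and it has mean zero. The claim is then the Gaussian concentration inequality [3, Theorem 5.6]. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Fix a smooth compactly supported $\omega$ with $\omega(y)=y$ on $[-1,1]$. Define *clipping at level $a$* by $[y]_a=a\,\omega(y/a)$.

**Lemma 7.** If $\|\nabla^i\varphi\|_\infty\le Caw^{-i}$ for $1\le i\le3$, then $\|\nabla^i[\varphi]_a\|_\infty\le C'aw^{-i}$ for $0\le i\le3$.

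*Proof.* The $i$-th derivative of $y\mapsto[y]_a$ is $O(a^{1-i})$. Apply the chain rule, which in third order gives

$$\|\nabla^3(\Omega\circ\varphi)\|\le|\Omega'|\|\nabla^3\varphi\|+3|\Omega''|\|\nabla\varphi\|\|\nabla^2\varphi\|+|\Omega'''|\|\nabla\varphi\|^3 \tag{3}$$

for any smooth $\Omega:\mathbb R\to\mathbb R$. ∎

## B Proof of the Upper Bound

### B.1 Proof of Lemma 1

Take $x_0=0$. Put $\mathbf D=m\sum_le_{i_l}e_{i_l}^\top$ and $\mathbf W=\mathbf D-\mathbf I$, and define $\mathbf D',\mathbf W'$ from $z'$ in the same way. For a unit vector $v$,

$$\mathbb E\langle v,z\rangle^2=1/m,\qquad\mathbb E\|\mathbf Wv\|^2\le\mathbb E\|\mathbf Dv\|^2=m. \tag{4}$$

**Noise.** For unit vectors $v,v'$, we have

$$|v^\top\mathcal H_{F-f}\,v'|\le\frac{m^2\nu}{\mu\mu'}|\langle v,z\rangle||\langle v',z'\rangle|.$$

By independence and (4), $\|\mathbb E\mathcal H_{F-f}\|\le m\nu/(\mu\mu')$. This is the last term of the lemma.

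**Bias of the gradient.** Define the vector field and its Jacobian

$$\xi_\mu(y)=\mathbb E[\mathbf W\nabla f(y+\mu z)],\qquad\mathbf J_\mu(y)=\mathbb E[\mathbf W\nabla^2f(y+\mu z)].$$

If coordinate $i$ lies in block $l$, then

$$\xi_\mu(y)_i=\mathbb E[\partial_if(y+\mu z)\mid i_l=i]-\mathbb E[\partial_if(y+\mu z)].$$

Let $z^-=z-\gamma_le_{i_l}$, and expand $\partial_if$ around $y+\mu z^-$. The linear term has mean zero because $\mathbb E\gamma_l=0$. Both expectations are therefore within $\rho\mu^2/2$ of $\mathbb E\,\partial_if(y+\mu z^-)$, so

$$\|\xi_\mu\|_\infty\le\rho\sqrt d\,\mu^2. \tag{5}$$

By (4), $\mathbf J_\mu$ is $\rho\sqrt m$-Lipschitz in operator norm. Lemma 5, applied to $t\mapsto\langle v,\xi_\mu(y+tv')\rangle$, gives

$$\|\mathbf J_\mu\|_\infty\le\sqrt2\,\rho\mu(dm)^{1/4}=\rho\mu\sqrt{2d}\,b^{-1/4}. \tag{6}$$

**Bias of the Hessian.** Let $Y=\mu z+\mu'z'$. By symmetry and Gaussian integration by parts in the amplitudes,

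$$\begin{aligned}\mathbb E\mathcal H_f&=\frac{m^2}{\mu\mu'}\mathbb E[f(Y)zz'^\top]=\mathbb E[\mathbf D\nabla^2f(Y)\mathbf D']\\&=\mathbb E\nabla^2f(Y)+\mathbb E[\mathbf J_{\mu'}(\mu z)]^\top+\mathbb E[\mathbf J_\mu(\mu'z')\mathbf D'].\end{aligned}$$

The first term is within $\rho(\mu+\mu')\sqrt b$ of $\nabla^2f(0)$. The second is bounded by (6), with $\mu'$ in place of $\mu$. By (4) and (6), the third has norm at most $\sqrt m\,\|\mathbf J_\mu\|_\infty\le\sqrt2\,\rho\mu db^{-3/4}$.

Integration by parts also shows that the third term equals $\frac m{\mu'}\mathbb E[\xi_\mu(\mu'z')z'^\top]$. By (4) and (5), its norm is at most $\rho\mu^2\sqrt{dm}/\mu'=\rho d\mu^2/(\sqrt b\,\mu')$. ∎

### B.2 Proof of Lemma 2 and Theorem 1

In each case of (2), we have $\mu\le\mu'\le b^{-1/2}/100$ and $b\mu\mu'/d=10^{-4}\vartheta(b)$. The bracket in Lemma 1 is at most $(2+2\sqrt2)/100$. If $\nu\le10^{-6}\vartheta(b)$, the whole bound in Lemma 1 is therefore at most $1/16$.

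Each entry of $\mathbf B-\nabla^2f(0)$ has absolute value at most $1+4\nu\le2$. Thus $\phi(x)=f(x)-\frac12x^\top\mathbf Bx$ is $1$-Hessian Lipschitz, and $\|\nabla^2\phi(y)\|\le2d+\|y\|$. With $U,U'$ independent and uniform on $[-1,1]$,

$$\mathcal H_\phi(z,z')=m^2\,\mathbb E_{U,U'}\big[z^\top\nabla^2\phi(U\mu z+U'\mu'z')z'\big]\,zz'^\top. \tag{7}$$

**Rounding the amplitudes.** The intervals contained in $[-k,k]$ contribute at most $4k^22^{-k}$ to $\mathbb E(\gamma-\bar\gamma)^2$. The others have total measure $O(2^{-k})$, so they contribute $O(2^{-k/2})$ by Cauchy–Schwarz. Hence $\mathbb E(\gamma-\bar\gamma)^2\le C2^{-k/2}$. By Jensen's inequality, the moments of $\|\bar z\|$ are at most those of $\|z\|$, and $\mathbb E\bar z\bar z^\top\preceq\mathbf I/m$.

Put $S=1+\|z\|+\|z'\|+\|\bar z\|+\|\bar z'\|$. By (7),

$$\|\mathcal H_\phi(z,z')-\mathcal H_\phi(\bar z,\bar z')\|\le Cd^3S^4\big(\|z-\bar z\|+\|z'-\bar z'\|\big).$$

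Its expectation is at most $Cd^62^{-k/4}\le1/16$ for our choice of $k$. The noise bound in B.1 remains valid for $(\bar z,\bar z')$. Lemma 1 applied to $\phi$ now gives $\|\bar{\mathbf H}-\nabla^2f(0)\|\le1/8$.

**Sampling.** By (7) and $m\nu\le\mu\mu'$,

$$\|\mathcal H_\Phi(\bar z,\bar z')\|_{\rm F}\le m^2\|\bar z\|^2\|\bar z'\|^2\big(2d+\mu\|\bar z\|+\mu'\|\bar z'\|\big)+m\|\bar z\|\|\bar z'\|.$$

The second moment is $O(d^6)$. Variances add under pairwise independence, which proves Lemma 2.

For $n\ge Cd^6/p$, Chebyshev's inequality gives $\|\hat{\mathbf H}-\nabla^2f(0)\|\le1/4$ with probability at least $1-p$. On this event, Step 4 returns a correct answer.

For the samples, use the strings $a+ta'$, where $a,a'$ are independent uniform elements of $\mathbb F_{2^s}$ and $t$ ranges over $n$ distinct field elements. These strings are uniform and pairwise independent [5]. It suffices to take $s=O(b\log d+\log n)$. This proves Theorem 1. ∎

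## C Proof of the Lower Bound

### C.1 Proof of Lemma 3

Write $u=g/\sqrt d$ with $g\sim\mathcal N(0,\mathbf I)$. Define the seminorm

$$\|v\|_X=\max_{x\ne x'\in X}\frac{\langle v,x-x'\rangle}{\|x-x'\|}\le\|v\|,$$

with value zero if $X=\{0\}$. A union bound gives $\Pr(\|g\|_X^2>4K+2t)\le e^{-t}$. Hence $\mathbb E\|g\|_X^2\le6K$, and the event $\mathcal G=\{\|g\|_X\le4\sqrt K\}$ has probability at least $1-e^{-6}$.

**Step 1: a convex potential.** Let

$$\Theta(y)=\max_Y\Big\{\langle y,\mathbb EY\rangle-\tfrac14\mathbb E\|Y\|^2-\tfrac14\|\mathbb EY\|^2\Big\},$$

where the maximum is over the laws of random points $Y\in X$. This is the convex conjugate of

$$v\mapsto\tfrac14\|v\|^2+\tfrac14\min\{\mathbb E\|Y\|^2:\mathbb EY=v\},$$

which is closed and $\frac12$-strongly convex. The conjugate of such a function has a $2$-Lipschitz gradient [14, Proposition 12.60]. Moreover, $\nabla\Theta(y)$ is the mean of a maximizing $Y$.

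Fix $\bar x\in X$, and put $Z=Y-\bar x$ and $R=(\mathbb E\|Z\|^2)^{1/2}$. The objective at $Y$, minus its value at the constant $\bar x$, is

$$\langle y-\bar x,\mathbb EZ\rangle-\tfrac14R^2-\tfrac14\|\mathbb EZ\|^2\le\|y-\bar x\|_XR-\tfrac14R^2.$$

At a maximizer the left side is nonnegative, so $R\le4\|y-\bar x\|_X$. We obtain

$$0\le\Theta(y)-\langle y,\bar x\rangle+\tfrac12\|\bar x\|^2\le\|y-\bar x\|_X^2,\qquad\|\nabla\Theta(y)-\bar x\|\le4\|y-\bar x\|_X.$$

**Step 2: smoothing.** Put $r_j=2^{-j}$ and $\sigma_j=r_j/\sqrt K$. Let $\Theta_j(y)=\mathbb E\,\Theta(y+\sigma_j\zeta)$, where $\zeta\sim\mathcal N(0,\mathbf I)$. Since $\mathbb E\|\sigma_j\zeta\|_X^2\le6r_j^2$, for all $y$ and all $\bar x\in X$ we have

$$0\le\Theta_j(y)-\langle y,\bar x\rangle+\tfrac12\|\bar x\|^2\le2\|y-\bar x\|_X^2+12r_j^2, \tag{8}$$

$$\|\nabla\Theta_j(y)-\bar x\|\le4\|y-\bar x\|_X+10r_j. \tag{9}$$

We have $\|\nabla^2\Theta\|\le2$ almost everywhere. Differentiating the Gaussian density in a unit direction $v$ gives $\partial_v\nabla^2\Theta_j(y)=\sigma_j^{-1}\mathbb E[\langle\zeta,v\rangle\nabla^2\Theta(y+\sigma_j\zeta)]$. Therefore

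$$\|\nabla^2\Theta_j\|_\infty\le2,\qquad\|\nabla^3\Theta_j\|_\infty\le2/\sigma_j. \tag{10}$$

**Step 3: approximating the linear function.** Set $h_0=0$, and for $j\ge1$ set

$$h_j(x)=\frac{\Theta_j(x+\sigma_jg)-\Theta_j(x-\sigma_jg)}{2\sigma_j}.$$

Suppose that $\mathcal G$ holds, $\bar x\in X$ and $\|x-\bar x\|\le20r_j$. Then $\|x\pm\sigma_jg-\bar x\|_X\le24r_j$, and (8)–(10) give

$$\begin{gathered}|h_j(x)-\langle g,\bar x\rangle|\le CK\sigma_j,\qquad\|\nabla h_j(x)\|\le C\sqrt K,\\ \|\nabla^2h_j(x)\|\le C/\sigma_j,\qquad\|\nabla^3h_j(x)\|\le C/\sigma_j^2.\end{gathered} \tag{11}$$

These bounds also hold for $j=0$, because $0\in X$ implies $|\langle g,\bar x\rangle|\le4\sqrt K=4K\sigma_0$.

At a fixed $x\in X$ the error is usually much smaller. The function $g\mapsto h_j(x)-\langle g,x\rangle$ is odd. For $j\ge1$, its gradient in $g$ is

$$\tfrac12\big(\nabla\Theta_j(x+\sigma_jg)+\nabla\Theta_j(x-\sigma_jg)\big)-x.$$

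By (9), the function is $26r_j$-Lipschitz on the symmetric convex set $\mathcal G$. The same holds for $j=0$, since $\|x\|\le1$. By Lemma 6 and a union bound,

$$|h_j(x)-\langle g,x\rangle|\le52r_j\sqrt L\quad\text{for all }0\le j\le L, \tag{12}$$

except on a part of $\mathcal G$ of probability at most $2(L+1)e^{-2L}$.

**Step 4: a cutoff around $X$.** Put $V_j(x)=\frac12\|x\|^2-\Theta_j(x)$. By (8), $V_j\le0$ on $X$. For arbitrary $x$, let $\bar x$ be a nearest point of $X$. Then $\|x'-\bar x\|\le2\|x'-x\|$ for all $x'\in X$, so

$$\begin{aligned}&\tfrac12\|x\|^2-\Theta(x+\sigma_j\zeta)+\sigma_j\langle\zeta,\bar x\rangle\\&\quad=\min_Y\Big\{\tfrac14\mathbb E\|Y-x\|^2+\tfrac14\|\mathbb EY-x\|^2-\sigma_j\langle\zeta,\mathbb EY-\bar x\rangle\Big\}\\&\quad\ge\min_{x'\in X}\Big\{\tfrac14\|x'-x\|^2-2\sigma_j\|\zeta\|_X\|x'-x\|\Big\}\ \ge\ \tfrac18\|\bar x-x\|^2-8\sigma_j^2\|\zeta\|_X^2.\end{aligned}$$

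Averaging over $\zeta$ gives $V_j(x)\ge\frac18\operatorname{dist}(x,X)^2-48r_j^2$. Thus $\chi_j=\chi(V_j/r_j^2)$ equals $1$ on $X$ and is supported within distance $20r_j$ of $X$.

On this support, (9) and (10) bound the first three derivatives of $V_j$ by $Cr_j$, $C$ and $C/\sigma_j$. The first three derivatives of $\chi_j$ are therefore bounded by $C/r_j$, $C/r_j^2$ and $C/(r_j^2\sigma_j)$.

**Step 5: the increments.** Put $\hat\psi_j=\chi_j\,(h_j-h_{j-1})$. Apply (11) at levels $j$ and $j-1$ with the same $\bar x$. On $\mathcal G$, the product rule and $r_j^2=K\sigma_j^2$ give

$$\|\nabla\hat\psi_j\|_\infty\le C\sqrt K,\qquad\|\nabla^2\hat\psi_j\|_\infty\le C/\sigma_j,\qquad\|\nabla^3\hat\psi_j\|_\infty\le C/\sigma_j^2.$$

Since $w_j=K^{1/4}\sigma_j$, it follows that $\|\nabla^i\hat\psi_j\|_\infty\le C\sqrt K\,w_j^{1-i}$ for $1\le i\le3$. Define

$$\psi_j=d^{-1/2}[\hat\psi_j]_{a_j},\qquad a_j=156\sqrt K\,w_j=156K^{1/4}r_j.$$

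Lemma 7 proves property 1.

If $x\in X$ satisfies (12), then $|\hat\psi_j(x)|\le156r_j\sqrt L\le a_j$, because $K\ge L^2$. No clipping occurs at $x$, and the sum telescopes to $s_j(x)=d^{-1/2}(\langle g,x\rangle-h_j(x))$. By (12), $x$ is typical. This proves property 2. ∎

### C.2 Proof of Lemma 4

If $K>d^{4/5}$, take $P=0$. At a typical point, $\langle u,x\rangle^2\le(\tau w_0)^2\le CL/d$, as required.

Now let $K\le d^{4/5}$, and put $\alpha=L\sqrt{K/d}\le Ld^{-1/10}$. Both $\alpha$ and $\tau$ tend to zero as $d\to\infty$. Summing at most $L$ of the bounds in Lemma 3 gives

$$\|\nabla^i(s_{j'}-s_j)\|_\infty\le C\alpha w_j^{1-i}\qquad(0\le j'\le j\le L,\ 1\le i\le3). \tag{13}$$

Choose two scales as follows.

- Let $j_1$ be the largest $j\ge0$ with $w_j\ge\alpha$, or $0$ if there is none.
- Put $A=\max\{2\tau w_{j_1},\alpha^3\}$.
- Let $j_2$ be the largest $j\ge j_1$ with $w_j\ge\sqrt{\alpha A}$, or $j_1$ if there is none.

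Then

$$w_{j_1}\le\min\{2\alpha,K^{-1/4}\},\qquad w_{j_2}\le2\sqrt{\alpha A},\qquad\alpha^3\le A\le\alpha. \tag{14}$$

Both indices are at most $L$, because $\alpha\ge\sqrt{\alpha A}\ge\alpha^2\ge1/d$. Define

$$P=\sum_{j=1}^{j_1}\big(2[s_{j-1}]_{w_j}\psi_j-\psi_j^2\big)+[s_{j_1}-s_{j_2}]_A^2. \tag{15}$$

**Derivatives.** By (13) and $\|u\|\le2$, we have $\|\nabla^is_{j-1}\|_\infty\le Cw_j^{1-i}$ for $1\le i\le3$. Lemma 7 and the product rule bound the $i$-th derivative of the $j$-th summand by $C\alpha w_j^{2-i}$. For $i\le2$, these bounds sum to at most $CL\alpha$. For $i=3$, the sum is either empty or geometric with total at most $C\alpha/w_{j_1}\le C$.

The last term of (15) vanishes unless $j_2>j_1$. In that case $w:=w_{j_2}\ge\sqrt{\alpha A}\ge\alpha^2$. The $i$-th derivative of $y\mapsto[y]_A^2$ is $O(A^{2-i})$. By (3) and (13), the third derivative of the last term is at most

$$C\Big(\frac{A\alpha}{w^2}+\frac{\alpha^2}w+\frac{\alpha^3}A\Big)\le C.$$

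Its derivatives of orders $0,1,2$ are at most $CA^2$, $CA\alpha$ and $C(A\alpha/w+\alpha^2)$. All three are $O(\alpha)$. This proves the derivative bounds.

**Values.** At a typical point, $|s_{j-1}|\le2\tau w_j<w_j$ and $|s_{j_1}-s_{j_2}|\le A$. So no clipping occurs in (15). The identity $2s_{j-1}\psi_j-\psi_j^2=s_{j-1}^2-s_j^2$ then gives

$$\langle u,x\rangle^2-P(x)=s_{j_1}^2-(s_{j_1}-s_{j_2})^2=s_{j_2}(2s_{j_1}-s_{j_2}).$$

By (14), its absolute value is at most

$$3\tau^2w_{j_1}w_{j_2}\le C\tau^2w_{j_1}\big(\sqrt{\alpha\tau w_{j_1}}+\alpha^2\big).$$

If $K\le d^{2/3}$, substitute $w_{j_1}\le2\alpha$. The result is at most $CL^4(K^{13/8}d^{-9/4}+K^2d^{-5/2})$, and the first term dominates.

If $K>d^{2/3}$, substitute $w_{j_1}\le K^{-1/4}$. The result is at most $CL^4(K^{1/2}d^{-3/2}+K^{5/4}d^{-2})$, and the second term dominates.

In both cases the bound is $CL^4\vartheta(K)$. ∎

### C.3 Proof of Theorem 2

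We construct the instance at unit scale with $x_0=0$, and rescale at the end. Put

$$N=\lfloor d^\kappa\rfloor,\qquad L=\lceil\log_2(dN)\rceil,\qquad K=bL^2,\qquad f_0(x)=\tfrac12\|x\|^2.$$

**Algorithms with $b$ random bits.** Run the algorithm on the oracle $f_0$ with every seed. Let $X$ consist of $0$ and all the resulting queries that lie in the unit ball. For large $d$,

$$|X|\le1+2^b(N+1)\le e^K,$$

where we leave room for one more point per seed. Apply Lemmas 3 and 4. When $\mathcal G$ holds and $3/4\le\|u\|^2\le5/4$, define

$$f_u(x)=\tfrac12\|x\|^2-2\chi(\|x\|^2)\big(\langle u,x\rangle^2-P(x)\big). \tag{16}$$

For large $d$ and an absolute constant $C_0\ge4$, this function has the following properties.

- Each of $\|\nabla^2f_u\|_\infty$, $\|\nabla^3f_u\|_\infty$, $\|\nabla(f_u-f_0)\|_\infty$ and $f_u(0)-\inf f_u$ is at most $C_0$.
- For $\|x\|<1/2$, we have $\nabla^2f_u(x)=\mathbf I-4uu^\top+2\nabla^2P(x)$, which has an eigenvalue below $-1$.
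- Outside the unit ball, $f_u=f_0$.
- At typical points, $|f_u-f_0|\le CL^4\vartheta(K)\le\nu_0:=CL^8\vartheta(b)$. Here we used $\vartheta(bL^2)\le L^{13/4}\vartheta(b)$.

Let $F_u=f_0$ wherever $|f_u-f_0|\le\nu_0$, and let $F_u=f_u$ elsewhere. This is an oracle for $f_u$ with error at most $\nu_0$.

Fix a seed. The probability that $\mathcal G$ holds and one of that seed's points is not typical is at most $2(N+1)(L+1)e^{-2L}=o(1)$. Also $\|u\|^2\to1$ in probability. By averaging, there is an admissible $u$ such that, for at least $90\%$ of the seeds, all points are typical. With these seeds, the runs on $F_u$ and on $f_0$ coincide, by induction on the queries.

The only correct answer for $f_0$ is $\bot$, and this answer is wrong for $f_u$. The two success probabilities therefore sum to at most $1.1$, so one of them is below $2/3$.

**Sparse algorithms.** Let $X$ consist of $0$ and a $d^{-3}$-net of the $b$-sparse vectors in the unit ball. Then $|X|\le1+d^b(3d^3)^b\le e^K$. In the run on $f_0$, assign to each query in the ball a nearest net point.

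If that net point is typical, then $|f_u-f_0|\le\nu_0+C_0d^{-3}$ at the query. Since $\vartheta(b)\ge d^{-3}$, this only changes the constant in $\nu_0$. The averaging argument now applies to any distribution of the seed.

**Rescaling.** Replace each function $\varphi$ above by $x\mapsto\delta a^2\varphi(x/a)$, where $a=C_0\delta/\rho$. The instances become $C_0\delta$-smooth and $\rho$-Hessian Lipschitz. The negative eigenvalue is below $-\delta$, and the oracle error is at most $C_0^2\nu_0\delta^3/\rho^2$. Since $L=O(\kappa\log d)$, the theorem follows. ∎

## D Proof of the Applications

### D.1 Proof of Theorem 3

**Part 1.** Normalize so that $\epsilon=\delta=\rho=1$. Then $\nu\le c/d$. Coordinate-wise central differences with step $h=d^{-1/4}$ give an estimate $\hat g$ with

$$\|\hat g-\nabla f(x)\|\le\sqrt d\,(h^2/6+\nu/h)\le1/4.$$

If $\|\hat g\|\ge3/4$, move to $x-\hat g/(2\ell)$. This decreases $f$ by at least $5\|\hat g\|^2/(24\ell)\ge1/(10\ell)$.

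Otherwise $\|\nabla f(x)\|\le1$, and we call NCF. On the answer $\bot$, return $x$. On an answer $v$, move to whichever of $x\pm v$ has the smaller value of $F$. A correct $v$ decreases $f$ by at least $\frac14-\frac16-2\nu\ge\frac1{24}$.

With correct NCF answers, the method returns an SOSP after at most $10\ell\Delta_f$ gradient steps and $T$ calls. We stop it if either budget is exceeded.

It remains to implement the calls with one seed. Put $\eta=1/(8d)$, and let $M$ be a power of two in $[40d^2T,80d^2T)$. At call $t$, draw a fresh shift $\theta_t$ uniformly from $\{0,\eta/M,\dots,(M-1)\eta/M\}$. Before Step 4 of Algorithm 1, round each entry of $\hat{\mathbf H}$ down to the grid $\theta_t+\eta\mathbb Z$.

Consider the ideal run, which rounds $\bar{\mathbf H}$ instead. By Lemma 2, its rounded matrices are within $1/8+d\eta=1/4$ of the Hessian. It is therefore always correct, and it depends only on the shifts.

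Given the earlier shifts, an entry of $\bar{\mathbf H}$ is within $\eta/(2M)$ of the current grid with probability at most $2/M$. With probability at least $0.95$, this never happens in the ideal run.

Now condition on all shifts, so that the points of the ideal run are fixed. Take $n=\lceil Cd^6T(M/\eta)^2\rceil$. By Lemma 2 and a union bound, a single seed gives $\|\hat{\mathbf H}-\bar{\mathbf H}\|_{\rm F}\le\eta/(2M)$ at all these points with probability at least $0.95$.

On both events, the actual run equals the ideal run by induction. The number of bits is $O(b\log d+\log n+T\log M)=O((b+T)\log(dT))$.

**Part 2.** Use the instance (16), adding to $X$ each seed's output on $f_0$ when it lies in the unit ball. For at least $90\%$ of the seeds, the output $x$ on $F_u$ is typical or lies outside that ball.

If $\|x\|<1/2$, the Hessian at $x$ has an eigenvalue below $-1$. Otherwise, Lemma 4 and the bound $|\langle u,x\rangle|\le\tau w_0=o(1)$ at typical points give $\|\nabla f_u(x)-x\|=o(1)$. Hence $\|\nabla f_u(x)\|>1/4$.

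After the rescaling in C.3, this gradient exceeds $C_0\delta^2/(4\rho)\ge\epsilon$, and the initial gap is at most $C_0^3\delta^3/\rho^2$. In either case $x$ is not an SOSP. ∎

### D.2 Proof of Theorem 4

We again work at unit scale with $x_0=0$.

**Upper bounds.** For part 1, use the estimator $\frac m{2\mu}(F(\mu z)-F(-\mu z))z$. When $F=f$, its mean is $\mathbb E\nabla f(\mu z)+\xi_\mu(0)$. By (4) and (5), its total bias is at most

$$\mu^2(b/2+\sqrt d)+\nu\sqrt m/\mu.$$

Take $\mu=c\min\{d^{-1/4},b^{-1/2}\}$.

For part 2, use $\frac m{2\mu}z(G(\mu z)-G(-\mu z))^\top$. When $G=\nabla f$, its mean is $\mathbb E\nabla^2f(\mu z)+\mathbf J_\mu(0)$. By (4) and (6), its total bias is at most

$$\mu\sqrt b+\mu\sqrt{2d}\,b^{-1/4}+\nu\sqrt m/\mu.$$

Take $\mu=c\min\{b^{1/4}d^{-1/2},b^{-1/2}\}$.

In both cases, the bias is a small constant when $\nu\le c\mu\sqrt{b/d}$, which is the stated threshold.

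As in Algorithm 1, first subtract a linear function (part 1) or a quadratic function (part 2) obtained from coordinate differences with unit step. The remaining target derivative at $0$ has norm $O(d)$. The noiseless estimator and its derivative in $z$ are then bounded by a polynomial in $d$ and $\|z\|$. The noise term has norm at most $\sqrt m\|z\|$. So the rounding and pairwise independent sampling of B.2 apply with $k=O(\log d)$ and polynomial $n$.

**Lower bounds.** Take $L,K,X$ as in C.3, and put $\alpha=L\sqrt{K/d}$.

For part 1, use the reference function $f_0=0$. Let $j$ be the largest index with $w_j\ge\sqrt\alpha$, or $0$ if there is none, and put $f_u=\chi(\|x\|^2)s_j(x)$. If $j\ge1$, then $K\le\sqrt d$, so $\alpha=o(1)$. By Lemma 3 and (13), the first three derivatives of $f_u$ are $O(1)$, and $\|\nabla f_u(0)\|\ge1/2$. At typical points,

$$|f_u|\le\tau w_j\le CL\min\{K^{1/2}d^{-3/4},d^{-1/2}\}.$$

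No estimate is within $1/5$ of both $\nabla f_0(0)$ and $\nabla f_u(0)$.

For part 2, use (16) with the last term of (15) omitted, taking $j_1=0$ if $K>d^{4/5}$. The clipping in (15) is inactive in a neighbourhood of each typical point. In that neighbourhood, $\langle u,x\rangle^2-P=s_{j_1}^2$. Hence, at typical points,

$$\|\nabla(f_u-f_0)\|\le C\tau w_{j_1}\le CL^{3/2}\min\{K^{3/4}d^{-1},d^{-1/2}\}.$$

In each part, let the oracle give the answer for $f_0$ wherever the error allowance permits. The indistinguishability argument of C.3 then applies, for both kinds of algorithm. Substituting $K=bL^2$ and rescaling proves the theorem. ∎
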